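# POINTWISE ASYMPTOTICS FOR POLYNOMIAL SPLINE REGRESSION WITHOUT THE LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares spline estimate at a point $x$ when the sample Gram matrix may be singular. The setting includes splines on quasi-uniform partitions under a design density bounded away from zero and infinity, and tensor product splines with arbitrary nonrandom knots under a doubling design distribution. Let $\lambda$ be the smallest expected number of observations in the support of a basis function that does not vanish at $x$. The estimate at $x$ is unique with probability tending to one if and only if $\lambda\to\infty$. Under standard conditions on the errors, this same condition makes the variance term asymptotically normal. If the splines are univariate, or if every support has expected count above a fixed constant, we also obtain bias bounds, a linear expansion and confidence intervals. When the theoretical projection is bounded in $L_\infty$, the expansion has remainder $O(\lambda^{-1})$ and, given third moments, the normal approximation to the variance term has error $O(\lambda^{-1/2})$. Neither order can be improved in general. For quasi-uniform spaces of dimension $N$, the condition $N\log n/n\to0$ of Huang (2003) is thus replaced, for pointwise inference, by the necessary condition $N/n\to0$.

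*Key words and phrases.* Asymptotic normality, Bahadur representation, least squares, percolation, regression spline.

## 1. Introduction

A kernel estimate at a point is asymptotically normal once the expected number of nearby observations tends to infinity. A regression spline is fitted by one global criterion, and its value at a point generally depends on every observation. It is therefore not obvious that a local supply of data is enough for it.

The local theory of regression splines was developed by Zhou, Shen and Wolfe (1998) and, much more generally, by Huang (2003). For a spline space of dimension $N$ on a quasi-uniform partition, and a design density bounded away from zero and infinity, Huang proved that the variance term is asymptotically normal and that the bias is at most a multiple of the best uniform approximation error. He assumed $N\log n/n\to0$, and he expressed the belief that the global nature of the fit makes the logarithm unavoidable.

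Later work has retained the logarithm. Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) treat general series under conditions that include $N\log N/n\to0$. Cattaneo, Farrell and Feng (2020) and Cattaneo, Feng and Shigida (2025) obtain bias expansions, Bahadur representations and uniform inference on quasi-uniform partitions, with $n/N$ exceeding a power of $\log n$. The finite-sample bound of Maran and Szepesvári (2026) for a random design also needs $n\gtrsim N\log N$. All these conditions make the whole sample Gram matrix close to its expectation. If the polynomial pieces are not joined, the fit at $x$ uses one cell and no such condition is needed. For continuous or smoother splines, we know of no earlier pointwise limit theory that does without it.

Let $(X_l,Y_l)$, $1\le l\le n$, be a random sample from the distribution of $(X,Y)$, where $X$ has an absolutely continuous distribution $\nu$ on a compact set $\mathcal X\subset\mathbb R^d$. Suppose that $\mu(x)=E(Y|X=x)$ is bounded and that $\sigma^2(x)=\operatorname{Var}(Y|X=x)\le\bar\sigma^2$. Put $\varepsilon=Y-\mu(X)$. Given a nonrandom spline space $G$, let $\hat\mu$ be any minimizer over $G$ of $\sum_l[Y_l-g(X_l)]^2$. When all minimizers agree at $x$, put $\tilde\mu(x)=E(\hat\mu(x)|X_1,\dots,X_n)$. Following Huang, we call $\hat\mu(x)-\tilde\mu(x)$ the variance term and $\tilde\mu(x)-\mu(x)$ the bias. For a basis $B_j$ with supports $S_j$, our results are governed by the local sample size
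$$\lambda(x)=\min\{n\nu(S_j):B_j(x)\ne0\}.$$

Section 2 gives our conditions, verifies them in examples, and proves an inequality that takes the place of a well-conditioned Gram matrix. Section 3 shows that $\lambda(x)\to\infty$, which is needed for $\hat\mu(x)$ to be well defined, is also enough for normality of the variance term. For tensor product splines under a doubling distribution, no mesh ratio condition is imposed, and $N$ may exceed $n$.

Section 4 treats the bias and gives a linear expansion, and Section 5 justifies the usual sandwich confidence interval. These two sections assume in addition that the splines are univariate or that $\min_jn\nu(S_j)$ exceeds a fixed constant. In Huang's setting the latter follows from $N/n\to0$. The Appendix shows that the empirical projection decays exponentially in spite of badly sampled cells, and that it is stable in $L_\infty$ at a given point when the theoretical projection is stable.

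All statements concern one point at a time, with constants that do not depend on the point. For statements about all points simultaneously, the logarithm does matter. With equally spaced knots, a uniform design and $n=o(N\log N)$, some B-spline has no data in its support with probability tending to one.

Several of our tools are classical. Exponential decay of spline projections goes back to Douglas, Dupont and Wahlbin (1975) and Demko (1977), and it underlies Huang's bias bound. We derive decay by the exponential weights of Combes and Thomas (1973) and Agmon (1982). Weighting by a small power of the support size is in the spirit of de Boor (1981). The path counting in the Appendix is standard in first passage percolation [Kesten (1986)].

We write $E_nf=n^{-1}\sum_lf(X_l)$, $\langle f,g\rangle_n=E_n(fg)$ and $\langle f,g\rangle=\int fg\,d\nu$. The corresponding norms are $\|\cdot\|_n$ and $\|\cdot\|$, and their restrictions to a set $S$ are $\|\cdot\|_{n,S}$ and $\|\cdot\|_S$. A vector such as $(Y_l)$ is regarded as a function on the design points. The theoretical and empirical orthogonal projections onto $G$ are $\Pi$ and $\Pi_n$. The values of $\Pi_nf$ at the design points are always unique. Positive constants $c$ and $C$ may change from line to line, and depend only on $d$ and the constant $\gamma$ below. In limit statements, $x$, $G$ and the distribution of $(X,Y)$ may all depend on $n$, while the constants in our conditions stay fixed. The limits are therefore uniform over these objects.

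## 2. The least squares estimate at a point

### 2.1. Conditions and examples

Let $\Delta$ be a finite partition of $\mathcal X$ into cells of positive probability. Let $B_1,\dots,B_N$ be a basis of $G$ with no common zero, such that $|B_j|\le1$ and $B_j$ vanishes outside a union $S_j$ of cells. Write $g=\sum_j\alpha_j(g)B_j$ for $g\in G$, and set
$$p_j=\nu(S_j),\qquad\lambda_j=np_j,\qquad n_j=\#\{l:X_l\in S_j\},\qquad I_x=\{j:B_j(x)\neq0\}.$$
Let $\delta_j$ be a cell of $S_j$ with the largest probability. Write $i\sim j$ if $S_i\cap S_j\neq\emptyset$. Let $r(i,j)\le\infty$ be the distance in the resulting graph, and put $r(x,j)=\min_{i\in I_x}r(i,j)$.

**CONDITION 2.1.** There is a constant $\gamma\ge1$ with the following properties.

(i) Each $S_j$ has at most $\gamma$ cells, and $\#\{j:r(i,j)\le t\}\le\gamma t^d$ for all $i$ and all $t\ge1$.

(ii) $\sup_\delta g^2\le\gamma\|g\|_\delta^2/\nu(\delta)$ for all $g\in G$ and $\delta\in\Delta$.

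(iii) $p_j\alpha_j(g)^2\le\gamma\|g\|^2_{\delta_j}$ for all $g\in G$ and all $j$.

This condition is in force throughout. By (i), each cell lies in at most $\gamma$ supports, $\nu(\delta_j)\ge p_j/\gamma$, and $\sum_je^{-cr(i,j)}\le C$. Together with (iii), this gives
$$\gamma^{-2}\sum_jp_j\alpha_j(g)^2\le\|g\|^2\le\gamma\sum_jp_j\alpha_j(g)^2.\tag{2.1}$$

Let $(\beta_{ij})$ be the inverse of $\Gamma=(\langle B_i,B_j\rangle)$. The function $D_i=\sum_j\beta_{ij}B_j$ satisfies $\langle D_i,g\rangle=\alpha_i(g)$ on $G$, and $K_x=\sum_iB_i(x)D_i$ satisfies $\langle K_x,g\rangle=g(x)$. Put $v(x)=\|K_x\|^2$. By (2.1),
$$c\sum_iB_i(x)^2/p_i\le v(x)\le C\sum_iB_i(x)^2/p_i\le Cn/\lambda(x).\tag{2.2}$$
We often write $v$ and $\lambda$ for $v(x)$ and $\lambda(x)$. Two further conditions are used only where stated.

**CONDITION 2.2.** $\|\Pi f\|_\infty\le\gamma\|f\|_\infty$ for all bounded $f$.

**CONDITION 2.3.** Either the $B_j$ are univariate B-splines of degree $m\ge1$ with arbitrary distinct interior knots, or $\min_j\lambda_j\ge\lambda_*$. Here $\lambda_*=\lambda_*(\gamma,d)$ is the constant chosen in the Appendix.

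Up to the value of the constant, Condition 2.2 is equivalent to
$$\max_i\sum_j|\beta_{ij}|p_j\le C_0.\tag{2.3}$$
This says that $A=(\Gamma_{ij}/p_i)$ has a bounded inverse in the maximum row sum norm. Indeed, (2.3) implies the condition because $\alpha_i(\Pi f)=\sum_j\beta_{ij}\langle f,B_j\rangle$. Conversely, Condition 2.2 and (iii) give $|\langle D_i,f\rangle|=|\alpha_i(\Pi f)|\le C\|f\|_\infty$, so that $\int|D_i|\,d\nu\le C$. Also (ii) and (iii) give $p_j|\alpha_j(g)|\le C\int_{\delta_j}|g|\,d\nu$. Taking $g=D_i$ and summing over $j$ yields (2.3).

**EXAMPLE 2.1** (Huang's setting). Let the design density be bounded away from zero and infinity. Let $G$ contain the constants and satisfy Conditions A.2 and A.3 of Huang (2003). Thus $G$ consists of piecewise polynomials of bounded degree on a shape-regular, quasi-uniform partition with mesh size $h$. Each $S_j$ is a connected union of boundedly many cells, and $\int_\delta g^2\asymp h^d\sum_{j:\delta\subset S_j}\alpha_j(g)^2$.

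The last relation gives (iii). It also makes the basis functions active on a cell linearly independent there, so their number is bounded, and (i) follows by comparing volumes. Part (ii) is the equivalence of norms on polynomials. Condition 2.2 is Huang's Theorem A.1 for the measure $\nu$. Finally $\lambda_j\asymp n/N$ for all $j$. Hence $\lambda(x)\to\infty$ is equivalent to $N/n\to0$, and it implies Condition 2.3 for large $n$.

**EXAMPLE 2.2** (Arbitrary knots). Let $\mathcal X$ be a box, and let the $B_j$ be tensor product B-splines of degree $m\ge1$ with arbitrary distinct interior knots. Suppose that $\nu$ is *doubling*: $\nu(R)\le M\nu(R')$ whenever $R'\subset R\subset\mathcal X$ are boxes and each side of $R'$ is at least half the corresponding side of $R$. This covers every density comparable to a product of beta densities, so the density may vanish or be unbounded. Then Condition 2.1 holds with $\gamma=\gamma(m,d,M)$.

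Part (i) is clear, since $i\sim j$ exactly when the multi-indices differ by at most $m$ in each coordinate. By Markov's inequality for polynomials, $|g|\ge\frac12\sup_\delta|g|$ on a box in $\delta$ whose sides are a fixed fraction of those of $\delta$. Doubling then gives (ii).

For (iii), note that halving a box along one coordinate leaves at most the fraction $1-1/M$ of its probability in either half. A slab of $S_j$ with relative width at most $2^{-k}$ thus has probability at most $2(1-1/M)^kp_j$. Hence each side of $\delta_j$ is at least a fixed fraction of the corresponding side of $S_j$. By the formula of de Boor and Fix (1973), the coefficient of the univariate B-spline with knots $t_j,\dots,t_{j+m+1}$ is
$$\sum_{k=0}^m(-1)^{m-k}\psi^{(m-k)}(\xi)g^{(k)}(\xi),\qquad\psi(y)=\frac1{m!}\prod_{k=1}^m(t_{j+k}-y),$$
for any $\xi$ in its support that is not a knot. Apply this in each coordinate at an interior point of $\delta_j$ and use Markov's inequality. This bounds $|\alpha_j(g)|$ by a constant times $\sup_{\delta_j}|g|$, and (iii) follows from (ii).

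Shadrin (2001) proved that, for Lebesgue measure and $d=1$, the $L_\infty$ norm of $\Pi$ is bounded in terms of $m$ alone. Taking tensor products gives Condition 2.2 for the uniform distribution in every dimension. Changing to another density alters row $i$ of $A$, in the row sum norm, by at most a constant times the relative oscillation of that density on $S_i$. By (2.3) and a Neumann series, Condition 2.2 therefore holds for any continuous positive density once all cells are small enough, whatever the mesh ratio. See Keryan and Passenbrunner (2020) for perturbation results of this kind.

### 2.2. Decay of the theoretical kernel

**LEMMA 2.1.** *There is a $\kappa\in(0,1]$, depending only on $\gamma$, such that*
$$p_ip_j\beta_{ij}^2\le Ce^{-cr(i,j)}(p_j/p_i)^\kappa\qquad\text{for all }i,j.$$
*Under Condition 2.2 one may take $\kappa=1$.*

PROOF. The matrix $\Gamma$ is block diagonal over the components of the graph, so we may assume that the graph is connected. By (2.1), $\Gamma^*=(\Gamma_{jk}/\sqrt{p_jp_k})$ has an inverse of spectral norm at most $\gamma^2$. Its entries vanish unless $j\sim k$, and $|\Gamma^*_{jk}|\le e^{-t/2}$, where $t=|\log(p_j/p_k)|$.

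Fix $i$ and put $w_j=e^{\theta r(i,j)}(p_i/p_j)^\theta$, with $0<\theta\le1/4$. Replacing $\Gamma^*_{jk}$ by $w_j\Gamma^*_{jk}/w_k$ changes each nonzero entry by at most $e^{-t/2}(e^{\theta(1+t)}-1)\le C\theta$. Each row and column has at most $\gamma$ such entries. For small $\theta$, the new matrix therefore has an inverse of norm at most $2\gamma^2$. The $(j,i)$ entry of that inverse is $w_j\sqrt{p_ip_j}\,\beta_{ij}$. This proves the claim with $\kappa=2\theta$.

Under Condition 2.2, apply the same argument to $A$, whose entries are bounded by one, using the row sum norm and $w_j=e^{\theta r(i,j)}$. It gives $e^{\theta r(i,j)}p_i|\beta_{ij}|\le2C_0$. □

From now on $\kappa$ denotes this exponent, with $\kappa=1$ under Condition 2.2. Put $\tau_j=\alpha_j(K_x)=\sum_iB_i(x)\beta_{ij}$. We have $\min(p_j,1/n)\le p_j\lambda_j^{-\kappa}$, and $B_i(x)^2\le Cvp_i$ by (2.2). Hence Lemma 2.1 gives
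$$\tau_j^2\min(p_j,1/n)\le Cv\lambda^{-\kappa}e^{-cr(x,j)}.\tag{2.4}$$

### 2.3. Good indices and a basic inequality

Call a cell $\delta$ *full* if $\|g\|^2_{n,\delta}\ge\frac12\|g\|^2_\delta$ for all $g\in G$. Call an index $j$ *good* if $\delta_j$ is full and $n_j\le2\lambda_j$, and *bad* otherwise. A good index has $n_j\ge1$, and hence $\lambda_j\ge1/2$. For good $j$ and all $g\in G$, Condition 2.1(iii) gives
$$p_j\alpha_j(g)^2\le2\gamma\|g\|^2_{n,S_j},\qquad\|\alpha_j(g)B_j\|_n^2\le4\gamma\|g\|^2_{n,S_j}.\tag{2.5}$$

**LEMMA 2.2.** *We have $P(j\text{ bad}\,|X_1)\le Ce^{-c\lambda_j}$ and $E[n_j^2\operatorname{ind}\{j\text{ bad}\}]\le C$.*

PROOF. The restriction of $G$ to a cell $\delta$ has a basis $\{\phi_a\}$ that is orthonormal for $\nu(\cdot|\delta)$. It has at most $\gamma$ members, and $\phi_a^2\le\gamma$. The cell is full if each sum $\sum_{X_l\in\delta}\phi_a(X_l)\phi_b(X_l)$ is within $n\nu(\delta)/(2\gamma)$ of its mean. By Bernstein's inequality, this fails with probability at most $Ce^{-cn\nu(\delta)}$. Similarly $P(n_j>2\lambda_j)\le e^{-c\lambda_j}$.

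Fixing $X_1$ changes each of these sums by a bounded amount. This uses up at most half the tolerance when $\lambda_j$ is large, and the first claim is trivial otherwise. The second claim follows from $En_j^4\le C(1+\lambda_j)^4$ and the Cauchy–Schwarz inequality. □

The coefficient of $g$ at a bad index need not be controlled by $\|g\|_n$ at all. We therefore discard such coefficients, and set $g^\circ=\sum_{j\text{ good}}\alpha_j(g)B_j$. The function $g-g^\circ$ vanishes outside the bad supports. Its values at the design points remain under control, because the triangle inequality and (2.5) give
$$\|g-g^\circ\|_{n,S_k}\le C\sum_{j\sim k}\|g\|_{n,S_j}.\tag{2.6}$$
For a bounded nonrandom function $\varphi$, define
$$W_j(\varphi)=\operatorname{ind}\{j\text{ good}\}\,p_j^{-1/2}\big|\langle\varphi,B_j\rangle_n-\langle\varphi,B_j\rangle\big|+\sum_{k\sim j,\ k\text{ bad}}\|\varphi\|_{n,S_k}.$$

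**LEMMA 2.3.** *For every realization of the design and every $g\in G$,*
$$|\langle\varphi,g\rangle_n-\langle\varphi,g^\circ\rangle|\le C\sum_jW_j(\varphi)\|g\|_{n,S_j}.\tag{2.7}$$
*Moreover,*
$$EW_j(\varphi)^4\le C\|\varphi\|_\infty^4/n^2,\qquad EW_j(K_x)^2\le Cv\lambda^{-\kappa}e^{-cr(x,j)}.\tag{2.8}$$

PROOF. The left side of (2.7) is at most
$$\sum_{j\text{ good}}|\alpha_j(g)|\,\big|\langle\varphi,B_j\rangle_n-\langle\varphi,B_j\rangle\big|+\sum_{k\text{ bad}}\|\varphi\|_{n,S_k}\|g-g^\circ\|_{n,S_k}.$$
Thus (2.7) follows from (2.5) and (2.6).

The first term of $W_j$ vanishes unless $\lambda_j\ge1/2$. In that case its fourth moment is at most
$$C\|\varphi\|_\infty^4\,p_j^{-2}(p_j^2/n^2+p_j/n^3)\le C\|\varphi\|_\infty^4/n^2.$$
For the other terms, use $\|\varphi\|_{n,S_k}^4\le\|\varphi\|_\infty^4n_k^2/n^2$ and Lemma 2.2. This proves the first bound in (2.8).

The second moment of the first term is at most $\|\varphi\|^2_{S_j}/\lambda_j$, and is zero if $\lambda_j<1/2$. By symmetry and conditioning on $X_1$,
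$$E\big[\|\varphi\|^2_{n,S_k}\operatorname{ind}\{k\text{ bad}\}\big]\le Ce^{-c\lambda_k}\|\varphi\|^2_{S_k}.$$
Hence $EW_j(\varphi)^2\le C\sum_{k\sim j}\|\varphi\|^2_{S_k}\min(1,1/\lambda_k)$. Now $\|K_x\|^2_{S_k}\le\gamma\sum_{i\sim k}\tau_i^2\min(p_i,p_k)$, and
$$\min(p_i,p_k)\min(1,1/\lambda_k)\le\min(p_i,1/n).$$
The second bound follows from (2.4). □

Let $\Omega_x$ be the event that every index in $I_x$ is good. Then $P(\Omega_x^c)\le Ce^{-c\lambda}$. On $\Omega_x$, (2.5) shows that $g(x)=0$ whenever $\|g\|_n=0$. There is thus a $\hat K_x\in G$, unique at the design points, such that $\langle\hat K_x,g\rangle_n=g(x)$ for all $g\in G$. Consequently all least squares estimates agree at $x$, and
$$\hat\mu(x)=\langle\hat K_x,Y\rangle_n,\qquad\tilde\mu(x)=\langle\hat K_x,\mu\rangle_n.$$
On $\Omega_x$ we also have $\langle K_x,g^\circ\rangle=g^\circ(x)=g(x)$, so (2.7) becomes
$$|\langle\hat K_x-K_x,g\rangle_n|\le C\sum_jW_j(K_x)\|g\|_{n,S_j},\qquad g\in G.\tag{2.9}$$

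## 3. Asymptotic normality of the variance term

### 3.1. Statement and discussion

**CONDITION 3.1.** There are constants with $0<\underline\sigma\le\sigma(\cdot)\le\bar\sigma<\infty$, and
$$\lim_{t\to\infty}\sup_n\sup_zE(\varepsilon^2\operatorname{ind}\{|\varepsilon|>t\}|X=z)=0.$$

On $\Omega_x$, let $V_n(x)=\operatorname{Var}(\hat\mu(x)|X_1,\dots,X_n)$ and
$$\Psi_n(x)=\sup_t\Big|P\big(\hat\mu(x)-\tilde\mu(x)\le t\sqrt{V_n(x)}\,\big|X_1,\dots,X_n\big)-\Phi(t)\Big|,$$
where $\Phi$ is the standard normal distribution function. Off $\Omega_x$, put $\Psi_n(x)=1$.

**THEOREM 3.1.** *Suppose Condition 2.1 holds.*

(a) *The value $\hat\mu(x)$ is unique with probability tending to one if and only if $\lambda(x)\to\infty$.*

(b) *If Condition 3.1 holds and $\lambda(x)\to\infty$, then $E\Psi_n(x)\to0$ and*
$$V_n(x)=n^{-1}E[K_x^2(X)\sigma^2(X)]\,(1+o_P(1)).$$

(c) *If $\sigma(\cdot)\ge\underline\sigma>0$ and $E(|\varepsilon|^3|X)\le M_3$, then for every $n$,*
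$$E\Psi_n(x)\le CM_3\,\underline\sigma^{-3}\lambda(x)^{-\kappa/2}.$$
*Under Condition 2.2 the rate is $\lambda(x)^{-1/2}$.*

In Example 2.1, part (b) gives the conclusions of Theorems 3.1 and 4.1 of Huang (2003) under $N/n\to0$ alone, without his assumption that the empirical and theoretical norms are uniformly close on $G$. Part (c) adds the rate $\sqrt{N/n}$. In Example 2.2, the only restriction on the knots concerns the at most $(m+1)^d$ B-splines that do not vanish at $x$.

The rate $\lambda^{-1/2}$ cannot be improved in general. For piecewise constants and errors equal to $\pm1$, the conditional distribution of $\hat\mu(x)$ has an atom of size at least $c\lambda^{-1/2}$ on $\Omega_x$.

### 3.2. Proof

Sufficiency in (a) was shown in Section 2.3. For necessity, choose $i\in I_x$ with $\lambda_i=\lambda$. With probability $(1-\lambda/n)^n$ there is no observation in $S_i$, and then any multiple of $B_i$ may be added to $\hat\mu$. This probability is bounded away from zero along any subsequence on which $\lambda$ is bounded.

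For (b) and (c) we may assume that $\lambda\ge1$. Put
$$b_l=K_x(X_l)/\sqrt{nv},\qquad a_l=\hat K_x(X_l)/\sqrt{nv},\qquad Q=\sum_l(a_l-b_l)^2,$$
the last two being defined on $\Omega_x$. Note that $nEb_1^2=1$. Taking $g=\hat K_x-K_x$ in (2.9) and using the Cauchy–Schwarz inequality gives $vQ\le C\sum_jW_j(K_x)^2$. By (2.8),
$$E[Q;\Omega_x]\le C\lambda^{-\kappa}.\tag{3.1}$$

Next, $b_1^2\le\gamma^2\max_j\tau_j^2\operatorname{ind}\{X_1\in S_j\}/(nv)$, and $\tau_j^2/(nv)\le C/\lambda_j$ by (2.1). Hence (2.4) yields
$$nE[b_1^2\min(1,b_1^2)]\le\frac Cv\sum_j\tau_j^2\min(p_j,1/n)\le C\lambda^{-\kappa}.\tag{3.2}$$
It follows that $P(\max_l|b_l|>\eta)\le C\eta^{-4}\lambda^{-\kappa}$ for $0<\eta\le1$. By the Cauchy–Schwarz inequality, it also follows that $nE[b_1^2\min(1,|b_1|)]\le C\lambda^{-\kappa/2}$.

If the pairs $(X_l,Z_l)$ are i.i.d. and $t>0$, then
$$E\Big|\sum_lb_l^2Z_l^2-nE(b_1^2Z_1^2)\Big|\le Ct^2\lambda^{-\kappa/2}+2\sup_zE(Z_1^2\operatorname{ind}\{|Z_1|>t\}|X_1=z).\tag{3.3}$$
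Indeed, by (3.2), the sum of the terms with $|b_l|\le1$ and $|Z_l|\le t$ has variance at most $Ct^4\lambda^{-\kappa}$. The sum of the terms with $|b_l|>1$ and $|Z_l|\le t$ has mean at most $Ct^2\lambda^{-\kappa}$. The remaining sum has mean at most the supremum in (3.3).

Let $L=\sum_l|a_l|^3/(\sum_la_l^2)^{3/2}$ on $\Omega_x$ and $L=1$ elsewhere, so that $L\le1$. Consider the event on which $\Omega_x$ holds, $Q\le1/8$, $\sum_lb_l^2\ge1/2$ and $\max_l|b_l|\le1$. By (3.1)–(3.3), with $Z_l=t=1$, its complement has probability at most $C\lambda^{-\kappa/2}$. On this event,
$$\sum_la_l^2\ge\tfrac18,\qquad\sum_l|a_l|^3\le4\sum_lb_l^2\min(1,|b_l|)+4Q.$$
Therefore $EL\le C\lambda^{-\kappa/2}$.

The variance term equals $\sqrt{v/n}\sum_la_l\varepsilon_l$, and its summands are independent given the design. The Berry–Esseen theorem gives $\Psi_n(x)\le CM_3\underline\sigma^{-3}L$, which proves (c). Under the assumptions of (b), $\max_la_l^2/\sum_la_l^2\le L^{2/3}=o_P(1)$. The Lindeberg theorem, applied conditionally, gives $\Psi_n(x)=o_P(1)$, and hence $E\Psi_n(x)\to0$.

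Finally, $nV_n(x)/v=\sum_la_l^2\sigma^2(X_l)$. Its square root differs from that of $\sum_lb_l^2\sigma^2(X_l)$ by at most $\bar\sigma\sqrt Q$. The variance formula now follows from (3.3) with $Z_l=\sigma(X_l)$. □

## 4. Size of the bias and a linear expansion

### 4.1. Statement and discussion

Set $f=\mu-\Pi\mu$, $U_l=Y_l-\Pi\mu(X_l)$ and $\rho=\inf_{g\in G}\|\mu-g\|_\infty$. On $\Omega_x$, define $R_n(x)$ by
$$\hat\mu(x)=\Pi\mu(x)+\frac1n\sum_lK_x(X_l)U_l+R_n(x).\tag{4.1}$$
The summands are i.i.d. with mean zero.

**THEOREM 4.1.** *Suppose Conditions 2.1 and 2.3 hold. Then, for every $n$ and $x$,*
$$E[|R_n(x)|;\Omega_x]\le C(\bar\sigma+\|f\|_\infty)\,\lambda^{-\kappa/2}\sqrt{v/n},\tag{4.2}$$
$$E[|\tilde\mu(x)-\Pi\mu(x)|;\Omega_x]\le C\|f\|_\infty\sqrt{v/n}.\tag{4.3}$$
*Suppose in addition that Condition 2.2 holds. Then the right side of (4.2) is at most $C(\bar\sigma+\rho)/\lambda$, and*
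$$P\big(\Omega_x\text{ holds and }|\tilde\mu(x)-\mu(x)|\le(2+\gamma)\rho\big)\ge1-C/\lambda.\tag{4.4}$$

In Example 2.1, (4.4) is the bias bound of Huang's Theorem 5.1 at the point $x$, now under $N/n\to0$. The remainder in (4.1) is $O_P(N/n)$ there, with no logarithm. The order $1/\lambda$ is attained by piecewise constants. For $\mu=0$ and $x\in S_j$, they give $R_n(x)=(1/n_j-1/\lambda_j)\sum_{X_l\in S_j}\varepsilon_l$, which is of that order when $p_j\le1/2$ and the errors equal $\pm1$.

**REMARK 4.1.** By (4.3), if $\|f\|_\infty\to0$, the conditional bias equals the nonrandom quantity $\Pi\mu(x)-\mu(x)$ up to $o_P(\sqrt{v/n})$. Under Condition 2.2 this quantity is local:
$$|\Pi\mu(x)-\mu(x)|\le C\inf_{g\in G}\sum_je^{-cr(x,j)}\sup_{S_j}|\mu-g|.$$
To see this, write $\Pi\mu(x)-\mu(x)=\langle K_x,\mu-g\rangle-(\mu-g)(x)$. Then use $p_j|\beta_{ij}|\le Ce^{-cr(i,j)}$, which is Lemma 2.1 with $\kappa=1$ and with $i$ and $j$ interchanged.

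**REMARK 4.2.** We do not know whether Condition 2.3 can be dropped from Theorem 4.1 for tensor product splines with $d\ge2$. Theorem 3.1 does not use it.

### 4.2. Proof

Define
$$\omega_{ij}=\sup\{\|\Pi_nu\|_{n,S_j}:\ \|u\|_n\le1,\ u=0\text{ outside }S_i\},$$
so that $0\le\omega_{ij}\le1$. Theorem A.1 in the Appendix shows that $E\omega_{ij}\le Ce^{-cr(i,j)}$. The following consequence holds for every support, however sparsely it is sampled.

**LEMMA 4.1.** *Under Conditions 2.1 and 2.3,*
$$E\|\Pi_nU\|^2_{n,S_i}\le C(\bar\sigma^2+\|f\|^2_\infty)/n\qquad\text{for all }i.$$

PROOF. We have $U=\varepsilon+f$. Let $H$ be the $n\times n$ matrix of $\Pi_n$. The conditional mean of $n\|\Pi_n\varepsilon\|^2_{n,S_i}$ is at most $\bar\sigma^2\sum_{X_l\in S_i}H_{ll}$. The sum is the trace of a principal submatrix of $H$, whose eigenvalues lie in $[0,1]$. The columns of this submatrix are restrictions of members of $G$ to $S_i$, so its rank is at most $\gamma$. Hence the trace is at most $\gamma$.

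Now let $u$ vanish outside $S_i$, with $\|u\|_n\le1$. Since $f$ is orthogonal to $G$ in the theoretical inner product, (2.7) with $g=\Pi_nu$ gives
$$|\langle\Pi_nf,u\rangle_n|=|\langle f,\Pi_nu\rangle_n|\le C\sum_jW_j(f)\,\omega_{ij}.$$
The supremum of the left side over $u$ is $\|\Pi_nf\|_{n,S_i}$. By the inequalities of Minkowski and Hölder, (2.8) and Theorem A.1,
$$\big(E\|\Pi_nf\|^2_{n,S_i}\big)^{1/2}\le C\sum_j\big(EW_j(f)^4\big)^{1/4}(E\omega_{ij})^{1/4}\le C\|f\|_\infty/\sqrt n.\qquad\square$$

PROOF OF THEOREM 4.1. We may assume $\lambda\ge1/2$, since otherwise $\Omega_x$ is empty. On $\Omega_x$ we have $\hat\mu(x)-\Pi\mu(x)=\langle\hat K_x,U\rangle_n$. Since $\hat K_x-K_x\in G$, (2.9) gives
$$|R_n(x)|=|\langle\hat K_x-K_x,\Pi_nU\rangle_n|\le C\sum_jW_j(K_x)\|\Pi_nU\|_{n,S_j}.$$
Now (4.2) follows from the Cauchy–Schwarz inequality, (2.8) and Lemma 4.1.

Apply (4.1) and (4.2) to the noiseless responses $\mu(X_l)$, for which $\bar\sigma=0$ and the estimate at $x$ is $\tilde\mu(x)$. The linear term is then $E_n(K_xf)$, which has mean zero and variance at most $\|f\|_\infty^2v/n$. This proves (4.3).

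Under Condition 2.2 we have $\kappa=1$ and $\|f\|_\infty\le(1+\gamma)\rho$, and (2.2) gives $v/n\le C/\lambda$. The stated bound on (4.2) follows. In the noiseless expansion, the linear term has variance at most $C\rho^2/\lambda$, and the remainder has mean absolute value at most $C\rho/\lambda$ on $\Omega_x$. Each therefore exceeds $\rho/2$ in absolute value with probability at most $C/\lambda$. This proves (4.4). □

## 5. Variance estimation and confidence intervals

Let $s_n^2(x)=n^{-1}E[K_x^2(X_1)U_1^2]$. On $\Omega_x$, put
$$\hat s_n^2(x)=\frac1{n^2}\sum_l\hat K_x^2(X_l)[Y_l-\hat\mu(X_l)]^2.$$
If $\mathbf B$ is the vector of basis functions and $\hat\Gamma^+$ is the Moore–Penrose inverse of $E_n(\mathbf B\mathbf B^t)$, then $\hat K_x(X_l)=\mathbf B^t(x)\hat\Gamma^+\mathbf B(X_l)$. Thus $\hat s_n^2(x)$ is the usual sandwich estimate.

**THEOREM 5.1.** *Suppose Conditions 2.1, 2.3 and 3.1 hold, $\|\mu-\Pi\mu\|_\infty=O(1)$ and $\lambda(x)\to\infty$. Then $\hat s_n(x)/s_n(x)\to1$ in probability, and*
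$$\frac{\hat\mu(x)-\Pi\mu(x)}{\hat s_n(x)}\Rightarrow N(0,1).$$
*If also $\Pi\mu(x)-\mu(x)=o(\sqrt{v(x)/n})$, then $\hat\mu(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat s_n(x)$ covers $\mu(x)$ with probability tending to $1-\alpha$.*

Under Condition 2.2, the assumption $\|\mu-\Pi\mu\|_\infty=O(1)$ holds whenever $\mu$ is uniformly bounded. The first two conclusions then need no smoothness. In Example 2.1 we have $v(x)\asymp N$. If $\rho=O(N^{-q/d})$ there, the interval is valid over the whole range $n^{d/(2q+d)}\ll N\ll n$. By Theorem 3.1(a), the upper end of this range cannot be extended.

PROOF. The variables $U_l$ satisfy the uniform integrability requirement in Condition 3.1. Also $ns_n^2/v=nE(b_1^2U_1^2)$ is bounded, and it is at least $\underline\sigma^2$. For $\eta,t>0$,
$$nE[b_1^2U_1^2\operatorname{ind}\{|b_1U_1|>\eta\}]\le t^2nE[b_1^2\operatorname{ind}\{|b_1|>\eta/t\}]+\sup_zE(U_1^2\operatorname{ind}\{|U_1|>t\}|X_1=z).$$
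By (3.2), the sum $\sum_lb_lU_l$ satisfies the Lindeberg condition. Together with (4.2), this gives $(\hat\mu(x)-\Pi\mu(x))/s_n\Rightarrow N(0,1)$.

It remains to treat $n\hat s_n^2/v=\sum_la_l^2[U_l-\Pi_nU(X_l)]^2$. By (3.3), $\sum_lb_l^2U_l^2=ns_n^2/v+o_P(1)$. Conditioning on the design and using (3.1) gives $\sum_l(a_l-b_l)^2U_l^2=o_P(1)$. So it suffices to show that
$$J=\Big(\sum_la_l^2[\Pi_nU(X_l)]^2\Big)^{1/2}=o_P(1).$$
Put $a_*=\max_l|a_l|$, which is at most $\max_l|b_l|+\sqrt Q=o_P(1)$. By (A.2) in the Appendix and (2.2),
$$\max_{X_l\in S_j}|a_l|\le v^{-1/2}\|\hat K_x\|_{n,S_j}\le C\sum_{i\in I_x}\omega_{ij}.$$
Taking the geometric mean of the two bounds on $|a_l|$, we obtain
$$J\le Ca_*^{1/2}\sum_{i\in I_x}\sum_j\omega_{ij}^{1/2}\sqrt n\,\|\Pi_nU\|_{n,S_j}.$$
The double sum has bounded mean, by the Cauchy–Schwarz inequality, Theorem A.1 and Lemma 4.1. Hence $J=o_P(1)$. The last assertion follows from $s_n^2\ge\underline\sigma^2v/n$. □

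## APPENDIX: DECAY AND POINTWISE STABILITY OF EMPIRICAL PROJECTIONS

Lemma A.2 of Huang (2003) gives exponential decay of a spline projection when every cell is well sampled. We show here that decay persists when every long path meets enough places that are well sampled or empty.

**THEOREM A.1.** *Under Conditions 2.1 and 2.3, $E\omega_{ij}\le Ce^{-cr(i,j)}$ for all $i$ and $j$.*

**THEOREM A.2.** *Suppose Conditions 2.1–2.3 hold. For each $x$, with probability at least $1-C/\lambda(x)$, the value $\Pi_nu(x)$ is unique and satisfies $|\Pi_nu(x)|\le C\|u\|_\infty$ for all bounded functions $u$ simultaneously.*

Different components of the graph have disjoint supports, and $\Pi_n$ acts on them separately. Thus $\omega_{ij}=0$ when $r(i,j)=\infty$. We fix $i$ and work in its component.

Call an index $j$ *safe* if every $k\sim j$ is good or has $n_k=0$. Let $T(j)$ be the least number of safe indices among $j_1,\dots,j_s$, over all paths $i=j_0\sim j_1\sim\dots\sim j_s=j$. Then $T(i)=0$, and
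$$T(j)\le T(k)+\operatorname{ind}\{j\text{ safe}\},\qquad j\sim k.\tag{A.1}$$

**LEMMA A.1.** *There is a $\theta=\theta(\gamma)>0$ such that $\omega_{ij}\le Ce^{-\theta T(j)}$ for every realization of the design.*

PROOF. Let $u$ vanish outside $S_i$, and let $g=\sum_j\alpha_jB_j$ be any version of $\Pi_nu$. For $0<\theta\le1$, put $w_j=e^{2\theta T(j)}$ and $h=\sum_jw_j\alpha_jB_j\in G$. For a cell $\delta$, let $I_\delta=\{j:\delta\subset S_j\}$. Define a function $w$ to equal $\min_{j\in I_\delta}w_j$ on $\delta$. The indices in $I_\delta$ are mutual neighbors, so (A.1) gives $w\le w_j\le e^{2\theta}w$ on $S_j$. Also $w=1$ on $S_i$.

On $\delta$ we have $h-wg=\sum_{j\in I_\delta}(w_j-w)\alpha_jB_j$. This vanishes if $T$ is constant on $I_\delta$. Otherwise, by (A.1), an index at which $T$ is largest on $I_\delta$ is safe. Every $j\in I_\delta$ is then good or has $n_j=0$, and in either case $\|\alpha_jB_j\|_n\le C\|g\|_{n,S_j}$. Hence, for every cell,
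$$\|w^{-1/2}(h-wg)\|_{n,\delta}\le C\theta\sum_{j\in I_\delta}\|w^{1/2}g\|_{n,S_j}.$$
Put $F=\|w^{1/2}g\|_n$. Squaring and summing over cells gives $\|w^{-1/2}(h-wg)\|_n\le C\theta F$. Choose $\theta$ so that the right side is at most $F/3$. Since $h\in G$,
$$\tfrac23F^2\le\langle g,h\rangle_n=\langle u,h\rangle_n\le\|w^{1/2}u\|_n\|w^{-1/2}h\|_n\le\tfrac43\|u\|_nF.$$
Thus $F\le2\|u\|_n$. The lemma follows, because $w^{1/2}\ge e^{\theta(T(j)-1)}$ on $S_j$. □

We handle the dependence between cells by a standard Poisson comparison. In the *Poisson model*, the design is a Poisson process with intensity $n\nu$, and $E_n$ keeps the factor $1/n$. Bernstein's inequality is valid in this model, so the unconditional tail bounds in the proof of Lemma 2.2 hold there too.

**LEMMA A.2.** *Let $R_1,\dots,R_s$ be disjoint sets. Let $\xi_t\in[0,1]$ be a function of the set of design points in $R_t$, with mean at most $\pi$ in the Poisson model. Then, for the original sample, $E\prod_t\xi_t\le C\pi^{\lfloor s/2\rfloor}$.*

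PROOF. Keep only the factors that belong to the $\lfloor s/2\rfloor$ least probable sets. Their union $R$ has probability $p\le1/2$. Given that $R$ contains $k$ points, these points have the same distribution in both models. The ratio of the binomial to the Poisson probability of this count is
$$\frac{P(\text{Poisson}(n(1-p))=n-k)}{P(\text{Poisson}(n)=n)},$$
which is bounded by an absolute constant, by Stirling's formula. In the Poisson model the factors are independent. □

PROOF OF THEOREM A.1. Put $r=r(i,j)$. By Lemma A.1, it suffices to show that $Ee^{-\theta T(j)}\le Ce^{-cr}$. Whether an index $k$ is safe depends only on the design points in $S_k^+=\bigcup_{k'\sim k}S_{k'}$. These sets are disjoint for indices at distance greater than 3.

*The case $\min_k\lambda_k\ge\lambda_*$.* In the Poisson model, each index is unsafe with probability at most $\pi=Ce^{-c\lambda_*}$. Put $\gamma'=3^d\gamma$. We may assume $r\ge4\gamma'$.

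Suppose $T(j)\le r/2$. A minimizing path can be taken to be self-avoiding, and it has at least $r$ steps. At least $r/2$ of its indices $j_1,\dots,j_r$ are unsafe. Among these we can select greedily $s\ge r/(2\gamma')\ge2$ indices at mutual distances greater than 3. There are at most $(2\gamma)^r$ choices for the first $r$ steps and the selection. Since $\lfloor s/2\rfloor\ge s/3$, Lemma A.2 gives, for $\pi\le1$,
$$P(T(j)\le r/2)\le C\big(2\gamma\,\pi^{1/(6\gamma')}\big)^r.$$
We choose $\lambda_*$ so large that $2\gamma\pi^{1/(6\gamma')}\le e^{-1}$. Then $Ee^{-\theta T(j)}\le e^{-\theta r/2}+Ce^{-r}$.

*The univariate case.* Number the B-splines in their natural order, so that $k\sim k'$ exactly when $|k-k'|\le m$. Note that $m<\gamma$. Strictly between $i$ and $j$ lie $r-1$ consecutive blocks of $m$ indices, and every path from $i$ to $j$ visits each of them. Keep every fourth block. This leaves $s\ge(r-1)/4$ blocks. The sets $R_t=\bigcup_{k\in\text{block }t}S_k^+$ are disjoint, and each has a bounded number of cells.

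Choose a constant $\lambda_0$ such that, in the Poisson model, a cell with $n\nu(\delta)\ge\lambda_0$ has probability at least $1/2$ of being full and containing at most $2n\nu(\delta)$ points. Consider the event that all such cells of $R_t$ have these two properties and all other cells of $R_t$ are empty. Each of the latter cells is empty with probability at least $e^{-\lambda_0}$. By independence, the event has Poisson probability at least some constant $c_0>0$.

On this event, an index $k$ with $S_k\subset R_t$ is good if $n\nu(\delta_k)\ge\lambda_0$. Otherwise it has $n_k=0$, because $\delta_k$ is the most probable cell of $S_k$. Every index in block $t$ is therefore safe. Let $\xi_t=e^{-\theta}$ if every index in block $t$ is safe, and $\xi_t=1$ otherwise. Then $e^{-\theta T(j)}\le\prod_t\xi_t$. Lemma A.2, with $\pi=1-c_0(1-e^{-\theta})$, completes the proof. □

If $i$ is good, (2.5) shows that $\alpha_i(g)=\langle u_i,g\rangle_n$ on $G$ for some $u_i$ that vanishes outside $S_i$ and has $\|u_i\|_n\le Cp_i^{-1/2}$. Put $\hat D_i=\Pi_nu_i$. Then $\langle\hat D_i,g\rangle_n=\alpha_i(g)$ on $G$. On $\Omega_x$ we thus have, at the design points,
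$$\hat K_x=\sum_{i\in I_x}B_i(x)\hat D_i,\qquad\|\hat D_i\|_{n,S_j}\le Cp_i^{-1/2}\omega_{ij}.\tag{A.2}$$

PROOF OF THEOREM A.2. On $\Omega_x$ we have $\Pi_nu(x)=\langle\hat K_x,u\rangle_n$. By (A.2), it suffices to bound $E_n|g|$ for $g=\hat D_i$, $i\in I_x$.

With $C_0$ as in (2.3), let $\mathcal J$ be the set of good indices $j$ such that
$$\sum_k|\langle B_j,B_k\rangle_n-\langle B_j,B_k\rangle|\le p_j/(2C_0).$$
Bernstein's inequality and Lemma 2.2 give $P(j\notin\mathcal J)\le Ce^{-c\lambda_j}$, and hence $E[n_j^2\operatorname{ind}\{j\notin\mathcal J\}]\le C$. Put
$$g^*=\sum_{j\in\mathcal J}\alpha_j(g)B_j,\qquad\Lambda=\sum_{j\in\mathcal J}p_j|\alpha_j(g)|.$$
Since $\alpha_j(g^*)=\sum_k\beta_{jk}\langle g^*,B_k\rangle$, (2.3) gives $\Lambda\le C_0\sum_k|\langle g^*,B_k\rangle|$. Moreover,
$$\langle g^*,B_k\rangle=\operatorname{ind}\{k=i\}-\langle g-g^*,B_k\rangle_n-\big(\langle g^*,B_k\rangle_n-\langle g^*,B_k\rangle\big).$$
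Therefore $\Lambda\le C_0(1+\gamma E_n|g-g^*|)+\Lambda/2$. Since $E_n|g^*|\le2\Lambda$, we obtain
$$E_n|g|\le C(1+E_n|g-g^*|).$$

All indices in $\mathcal J$ are good, so (2.6) holds with $g^*$ in place of $g^\circ$. Together with (A.2), this gives
$$E_n|g-g^*|\le\sum_{k\notin\mathcal J}\sqrt{n_k/n}\,\|g-g^*\|_{n,S_k}\le C\lambda_i^{-1/2}Z,\qquad Z=\sum_{k\notin\mathcal J}\sqrt{n_k}\sum_{j\sim k}\omega_{ij}.$$
By Theorem A.1 and the inequalities of Minkowski and Hölder, $EZ^2\le C$. Thus $P(Z>\sqrt{\lambda_i})\le C/\lambda_i$. A union bound over $I_x$, together with $P(\Omega_x^c)\le Ce^{-c\lambda}$, finishes the proof. □
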